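# Testing Regression Models Robustly: Which Bases, and How Many Regressors

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

Let $D$ be the directed acyclic graph (DAG) of a recursive regression model for $X_1,\ldots,X_n$. The model claims that the partial correlation $\rho_{ij\cdot Z}$ is zero whenever $Z$ d-separates $i$ from $j$. Checking one such claim takes a regression with $|Z|+1$ regressors. Pearl and Meshkat [1999] showed that one claim per nonadjacent pair is enough, with separators that can be much smaller than the parent sets: if the chosen partial correlations vanish, so do all the others.

Data, however, can only show that a partial correlation is small. For which choices of separators do small tested values force all the other values to be small, whatever the covariance matrix? And how few regressors can such a choice use?

We show that when each separator is drawn from the predecessors of the later variable, there are only two possibilities. Either every partial correlation that the model sets to zero is at most ten times the Euclidean norm of the tested ones, regardless of $n$, or the tested ones can be arbitrarily close to 0 while an untested one is arbitrarily close to 1. A graphical identity, checkable in polynomial time, tells which case holds. The same identity tells whether the test statistics are asymptotically independent.

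The following procedure always produces a choice of the first kind.

**Robust Procedure (RP).** For each node $i$:

1. Form the undirected graph $M_i$ whose nodes are the ancestors of $i$, other than $i$ and its parents. Join two of them if they are adjacent in $D$ or have a common child that is an ancestor of $i$.

2. Triangulate $M_i$ with the largest clique as small as possible. List its nodes so that, in the triangulation, the earlier neighbors of each node form a clique.

3. For each $j<i$ not adjacent to $i$, test $\rho_{ij\cdot Z_{ij}}=0$, where $Z_{ij}$ consists of the parents of $i$ together with

   3.1 the earlier neighbors of $j$ from Step 2, if $j$ is an ancestor of $i$;

   3.2 the parents of $j$, otherwise.

We prove that RP is optimal for every DAG: every choice of one test per pair whose largest regression is smaller is of the second kind. We also find the exact optimum when a pair may be tested more than once. With two parents per node the latter optimum is at most five regressors, while the former can grow linearly with $n$.

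## 2 AN EXAMPLE

The example of Pearl and Meshkat has the arrows $1\to2$, $1\to3$, $3\to4$, $3\to5$ and $4\to5$. Their economical basis and the parent basis are

$$\{\rho_{32\cdot1},\ \rho_{41\cdot3},\ \rho_{42\cdot1},\ \rho_{51\cdot3},\ \rho_{52\cdot1}\}\quad\text{and}\quad\{\rho_{32\cdot1},\ \rho_{41\cdot3},\ \rho_{42\cdot3},\ \rho_{51\cdot34},\ \rho_{52\cdot34}\}.$$

They need two and three regressors, respectively. Let $X_1,X_3,X_4,\xi,\xi'$ be standard normal variables, independent except that $\xi$ and $\xi'$ have correlation $\theta$. For $t>0$ put

$$X_2=X_1+t\xi,\qquad X_5=X_3+X_4+t\xi'.$$

The model requires $\rho_{52\cdot134}=0$, and here $\rho_{52\cdot134}=\theta$. Yet the only nonzero members of the two bases are

$$\rho_{52\cdot1}=\frac{t\theta}{\sqrt{2+t^2}},\qquad \rho_{52\cdot34}=\frac{t\theta}{\sqrt{1+t^2}},$$

and both tend to zero with $t$. Procedure RP returns instead

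$$\{\rho_{32\cdot1},\ \rho_{41\cdot3},\ \rho_{42\cdot13},\ \rho_{51\cdot34},\ \rho_{52\cdot134}\}.$$

Theorem 2 will show that its four regressors cannot be reduced, however many tests are run.

## 3 THEORETICAL BACKGROUND

The nodes of $D$ are $V=\{1,\ldots,n\}$, arrows point from smaller to larger numbers, and at least one pair is nonadjacent. We write $V_i=\{1,\ldots,i-1\}$, $pa_i$ for the parents of $i$, and $fa_i=pa_i\cup\{i\}$. The set $An(S)$ consists of $S$ and its ancestors. We abbreviate $Z\cup\{a\}$ to $Za$.

The variables are centered Gaussian with an arbitrary positive definite covariance matrix $\Sigma$. A distribution is *in the model* if

$$X_v=\sum_{p\in pa_v}b_{vp}X_p+\epsilon_v\qquad(v\in V)\tag{1}$$

with independent errors. The coefficients $b_{vp}$ may be zero. Let $R(D)$ be the set of all $\rho_{ac\cdot Z}$ such that $Z$ d-separates $a$ from $c$. These vanish in the model [Verma and Pearl, 1988]. They include $\rho_{ij\cdot Z}$ whenever $pa_i\subseteq Z\subseteq V_i$ and $j\in V_i\setminus Z$.

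A *battery* $B$ is a list of members of $R(D)$, which we also call *tests*. Its norm $\|B\|=(\sum_{\rho\in B}\rho^2)^{1/2}$ is a function of $\Sigma$. A *selection* is a battery with exactly one test $\rho_{ij\cdot Z_{ij}}$ for each nonadjacent pair $j<i$. It is *ordered* if $Z_{ij}\subseteq V_i$ for all such pairs. Selections built from parent sets are ordered. So are those built from minimal separators, since these consist of ancestors of $i$ or $j$ [Tian et al., 1998].

**Definition 1 (robust, blind)** *A battery $B$ is robust if there is a constant $K$ such that $|\rho|\le K\|B\|$ for all $\rho\in R(D)$ and all $\Sigma$. It is blind if, for every $\delta>0$, some $\Sigma$ has $\|B\|<\delta$ and $|\rho|>1-\delta$ for some $\rho\in R(D)$.*

A robust selection is a basis in the sense of Pearl and Meshkat. Blindness has a direct statistical meaning. The law of a sample partial correlation depends only on its population value, the sample size and $|Z|$ [Fisher, 1924]. Suppose that the tests of a blind battery are run at levels summing to $\alpha$. Then, at every sample size, the infimum of the power is at most $\alpha$, even over alternatives in which a member of $R(D)$ exceeds $0.99$ in absolute value.

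Later work on bases has mostly concerned exact zeros. It covers correlated errors [Kang and Tian, 2009], mixed graphs [Lauritzen and Sadeghi, 2018], and algorithms for finding small separators [van der Zander et al., 2019]. Shipley [2000] proposed the choice $Z_{ij}=pa_i\cup pa_j$ in order to obtain independent test statistics.

The closest result on approximate zeros is that of Kenig [2023]. She bounds the conditional mutual information of every d-separation statement by the sum of those of the statements "$i$ is independent of $V_i\setminus pa_i$ given $pa_i$." Her bound needs no Gaussian assumption, but in our setting it calls for regressions on all predecessors. The parent basis controls the distance to the model when the eigenvalues of $\Sigma$ are bounded on both sides; see, for example, [Zhao, 2026, Lemma 53]. Treewidth has been linked to ill-conditioned regression in a different problem, that of preconditioning the Lasso [Kelner et al., 2021].

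Our criterion uses the following objects. They are the c-components [Tian and Pearl, 2002] that arise when only $S$ is observed, each kept together with its hidden nodes.

**Definition 2 (pieces)** *For $S\subseteq V$, take the subgraph induced by $An(S)$ and delete all arrows that leave nodes of $S$. The connected components of what remains are the pieces of $S$. Their formal sum is denoted by $[S]$. Two pieces are equal when they have the same nodes and the same arrows.*

**Definition 3 (balance)** *An ordered selection is balanced if $pa_i\subseteq Z_{ij}$ for all its tests and, for every $i$,*

$$[pa_i]+\sum_{j\in V_i\setminus pa_i}\big([Z_{ij}\,j]-[Z_{ij}]\big)=[V_i].\tag{2}$$

The right side is a sum of single nodes. Checking (2) takes two graph searches per test, one more for $pa_i$, and a comparison of two lists.

**Theorem 1** *For an ordered selection $B$ the following are equivalent.*

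*(a) $B$ is not blind.*

*(b) $B$ is balanced.*

*(c) Every $Z_{ij}$ contains $pa_i$. Moreover, for each $i$ and each distribution in the model, the residuals of $X_j$ on $X_{Z_{ij}}$, $j\in V_i\setminus pa_i$, are mutually uncorrelated.*

*(d) $|\rho|\le10\,\|B\|$ for all $\rho\in R(D)$ and all $\Sigma$.*

*(e) Under each distribution in the model, the sample partial correlations of $B$ are asymptotically independent.*

Thus an ordered selection is blind as soon as one separator $Z_{ij}$ omits a parent of $i$. Keeping all the parents is not sufficient. In the graph $1\to3\leftarrow2$, $3\to4$, the parent basis and Shipley's basis both equal $\{\rho_{21},\rho_{41\cdot3},\rho_{42\cdot3}\}$. For $i=4$ the left side of (2) is

$$(1)+(2\to3)+(2)+(1\to3)-(1\to3\leftarrow2),$$

which differs from $(1)+(2)+(3)$. So this basis is blind, and its statistics need not be independent. Replacing $\rho_{42\cdot3}$ by $\rho_{42\cdot13}$ balances it.

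To count regressors, let $\mathrm{tw}$ denote treewidth, that is, one less than the size of the largest clique in an optimal triangulation. Define

$$f(D)=\max\{|fa_i\cup fa_j|-1:\ j<i,\ fa_j\not\subseteq fa_i\},$$

$$g(D)=\max\{|fa_i|+\mathrm{tw}(M_i):\ M_i\text{ has at least one node}\},$$

with $g(D)=0$ if no $M_i$ has a node.

**Theorem 2**

*(i) Every battery that is not blind has a test with at least $f(D)$ regressors. Some battery with at most $f(D)$ regressors per test satisfies (d).*

*(ii) Every selection that is not blind, whether ordered or not, has a test with at least $\max\{f(D),g(D)\}$ regressors. The selection produced by RP uses no more than this and satisfies (d).*

**Corollary 1** *If every node has at most $d$ parents, some robust battery uses at most $2d+1$ regressors. In contrast, there are DAGs with $d=2$ in which every selection that is not blind needs $\Omega(n)$ regressors. Computing the least number of regressors of a robust selection is NP-hard.*

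Section 4 develops the lemmas behind both theorems. The main idea is to give the errors in (1) widely separated scales. In the limit each test responds to the correlation of just one pair of errors. A selection has no tests to spare, and the resulting count forces (2).

## 4 PROOF OF THEOREM 1

Fix coefficients $b$. Let $\lambda_v\in\mathbb R^V$ be the vector that expresses $X_v$ in terms of the errors in (1). With $e_v$ the $v$-th unit vector,

$$e_v=\lambda_v-\sum_{p\in pa_v}b_{vp}\lambda_p.\tag{3}$$

The $\lambda_v$ form a basis of $\mathbb R^V$. Let $L_S$ be the span of $\{\lambda_v:v\in S\}$. If all arrows into $v$ have nonzero coefficients, then (3) gives

$$e_v\in L_S\iff fa_v\subseteq S.\tag{4}$$

For a piece $\gamma$, let $F_\gamma$ be its set of nodes and $Q_\gamma$ the set of nodes that have a child in $\gamma$. If $\gamma$ is a piece of $S$, then $Q_\gamma=F_\gamma\setminus S$, and $\gamma$ contains all arrows of $D$ from $Q_\gamma$ to $F_\gamma$. Let $L_\gamma$ be the space of vectors $x$ supported on $F_\gamma$ that satisfy

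$$x_q=\sum_{v:\ q\to v\text{ in }\gamma}b_{vq}x_v\qquad(q\in Q_\gamma).\tag{5}$$

For $T\subseteq V$, let $r_T(S)$ and $r_T(\gamma)$ be the dimensions of the projections of $L_S$ and $L_\gamma$ onto the coordinates in $T$.

**Lemma 1** *$L_S$ is the direct sum of the spaces $L_\gamma$ over the pieces of $S$, and these spaces have disjoint supports. In particular, $r_T(S)=\sum_\gamma r_T(\gamma)$.*

**Proof:** By (3), the coefficient of $\lambda_q$ in a vector $x$ is $x_q-\sum_{v:q\to v}b_{vq}x_v$. So $x\in L_S$ if and only if this vanishes for all $q\notin S$. The children of a node outside $An(S)$ are outside $An(S)$. By backward induction, the equations for those nodes say exactly that $x$ vanishes outside $An(S)$. The remaining equations are (5), one system for each piece. ∎

**Lemma 2** *The functions $(b,T)\mapsto r_T(\gamma)$, one for each distinct piece $\gamma$, are linearly independent.*

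**Proof:** Suppose that $\sum_\gamma c_\gamma r_T(\gamma)$ vanishes identically. Among the pieces with nonzero coefficient, choose $\gamma$ with the most arrows. If it has none, then all these pieces are single nodes, and taking $T$ to be one of them gives a contradiction.

Otherwise choose one outgoing arrow of $\gamma$ at each node of $Q_\gamma$. These arrows form a forest, since a cycle among them would be a directed cycle. Extend the forest to a spanning tree $\tau$ of $\gamma$. A piece $\gamma'$ that contains $\tau$ has $F_{\gamma'}\supseteq F_\gamma$ and $Q_{\gamma'}\supseteq Q_\gamma$, so it contains every arrow of $\gamma$. By the choice of $\gamma$, every other piece with nonzero coefficient therefore misses an arrow of $\tau$.

Let $T$ be the set of nodes of $\gamma$ with no incoming arrow in $\tau$. For a set $A$ of arrows of $\tau$, let $b^A$ equal 1 on $A$ and 0 on all other arrows of $D$. Evaluate the relation at $(b^A,T)$, multiply by $(-1)^{|A|}$, and sum over $A$. Every piece that misses an arrow of $\tau$ contributes zero. It remains to show that $\gamma$ does not.

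The dimension of $L_\gamma$ is $|F_\gamma|-|Q_\gamma|$ for all $b$. The kernel of its projection onto $T$ is the solution space of (5) with $x_T=0$. Hence, up to an additive constant, $r_T(\gamma)$ is the rank of the system (5) in the unknowns $x_v$, $v\in F_\gamma\setminus T$.

Form a bipartite graph $\Gamma$ with a vertex $q'$ for each equation and a vertex $v''$ for each of these unknowns. Give it a *variable* edge $q'v''$ for each arrow $q\to v$ of $\tau$, and a *fixed* edge $q'q''$ for each $q\in Q_\gamma\setminus T$. Thus $\Gamma$ comes from $\tau$ by splitting every node that has both incoming and outgoing arrows. It is a tree, and each of its vertices meets a variable edge.

At $b^A$, the nonzero entries of the system form the forest $\Gamma_A$ of fixed edges and edges from $A$. Each minor then has at most one nonzero term. So the rank is $\nu(\Gamma_A)$, the size of a largest matching.

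Root $\Gamma$ at a vertex $z_0$. For a vertex $z$, restrict $\Gamma_A$ to the subtree rooted at $z$. Put $h_z=1$ if some largest matching of this restriction avoids $z$, and $h_z=0$ otherwise. If $a_{zy}$ indicates that the edge $zy$ is present, then

$$h_z=\prod_{y\text{ child of }z}(1-a_{zy}h_y).$$

We claim that $h_z$, as a multilinear polynomial in the indicators of the variable edges below $z$, has coefficient $\pm1$ on the product of all of them. At a leaf, $h_z=1$ and the product is empty. At any other vertex the factors involve disjoint sets of variables. None of these sets is empty, because $y$ meets a variable edge. The claim follows by induction.

Finally, $\nu(\Gamma_A)=1-h_{z_0}+\nu(\Gamma_A-z_0)$, and the last term does not depend on a variable edge at $z_0$. The alternating sum of $\nu(\Gamma_A)$ is therefore $\pm1$. Hence $c_\gamma=0$, a contradiction. ∎

We now separate the scales of the errors. A *ranking* is a bijection $\pi:V\to\{1,\ldots,n\}$, which need not agree with the arrows. The *leading node* of a nonzero vector is the first node of its support in this ranking. Let $\ell(S)$ be the set of leading nodes of vectors in $L_S$. This set increases with $S$. Gaussian elimination shows that $|\ell(S)|=|S|$ and that

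$$|\ell(S)\cap T|=r_T(S)\quad\text{if }T\text{ is an initial segment of the ranking.}\tag{6}$$

For $a\notin Z$, let $\ell(a|Z)$ be the single node of $\ell(Za)\setminus\ell(Z)$. The *lead* of a test $\rho_{ac\cdot Z}$ is $\{\ell(a|Z),\ell(c|Z)\}$.

**Lemma 3** *Fix coefficients and a ranking.*

*(i) The lead of each $\rho_{ac\cdot Z}\in R(D)$ has two distinct nodes. Consequently $\ell(c|Z)=\ell(c|Za)$.*

*(ii) Given nodes $x\ne y$ and $0\le\theta<1$, there are covariance matrices $\Sigma_t$ such that, as $t\downarrow0$, each $\rho\in R(D)$ satisfies $|\rho|\to\theta$ if its lead is $\{x,y\}$, and $\rho\to0$ otherwise.*

*(iii) If $B$ is not blind, the lead of every member of $R(D)$ is the lead of a member of $B$.*

**Proof:** Let $\xi_v$, $v\in V$, be standard normal and independent, except that $\xi_x$ and $\xi_y$ have correlation $\theta$. Define $X$ by (1) with $\epsilon_v=t^{\pi(v)}\xi_v$. We work in the span of the $\xi_v$, with covariance as inner product.

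For $v\in\ell(S)$, choose $w\in L_S$ with leading node $v$ and $w_v=1$. The variable $t^{-\pi(v)}\sum_u w_u\epsilon_u$ lies in the span of $X_S$ and tends to $\xi_v$. Hence the orthogonal projector onto the span of $X_S$ tends to the projector onto the span of $\xi_{\ell(S)}$.

The residual of $X_a$ on $X_Z$ spans the range of the difference of two such projectors. So $|\rho_{ac\cdot Z}|$ tends to the absolute correlation between the residuals of $\xi_{\ell(a|Z)}$ and $\xi_{\ell(c|Z)}$ on $\xi_{\ell(Z)}$.

When $\theta=0$ the distribution is in the model and the limit is zero, so the two nodes are distinct. They then make up $\ell(Zac)\setminus\ell(Z)$, which proves (i). For general $\theta$, the limit is $\theta$ if the two nodes are $x$ and $y$. Otherwise they lie in different independent blocks of $\xi$, and the limit is zero. This proves (ii). Taking $\theta$ close to 1 gives (iii). ∎

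The next lemma applies to unordered selections as well. Fix a node $i$, write $P=pa_i$, and let $W$ be any set with $P\subseteq W\subseteq V_i$ and $An(W)=W$. Call a test $\rho_{ac\cdot Z}$ *active* if $a,c\in Wi$ and, after exchanging $a$ and $c$ if necessary,

$$a\in fa_i\subseteq Za.$$

For an active test put $Z^*=Za\cap W$. Then $P\subseteq Z^*$, $c\in W\setminus Z^*$ and $|Z^*|\le|Z|$.

**Lemma 4** *A selection that is not blind has exactly $|W\setminus P|$ active tests, and*

$$[P]+\sum_{\text{active}}\big([Z^*c]-[Z^*]\big)=[W].\tag{7}$$

**Proof:** Use coefficients that equal 1 on arrows into $i$, are arbitrary on arrows into $W$, and equal 0 elsewhere. Use rankings in which $i$ is last.

A node $v\notin Wi$ has $\lambda_v=e_v$, and no other $\lambda_u$ involves that coordinate. So the lead of a test lies in $Wi$ exactly when both its endpoints do. Since $i$ is last, (4) shows that $i\in\ell(S)$ exactly when $fa_i\subseteq S$. Among the tests with endpoints in $Wi$, the active ones are therefore those whose lead contains $i$.

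For an active test, the other node of the lead is

$$\ell(c|Z)=\ell(c|Za)=\ell(c|Z^*).$$

The last equality holds because $L_{Za}$ and $L_{Zac}$ arise from $L_{Z^*}$ and $L_{Z^*c}$ by adjoining the same unit vectors, all outside $W$.

First set the coefficients of the arrows into $W$ to zero. For nonadjacent $x<y$ in $Wi$, the test $\rho_{yx\cdot pa_y}$ then has lead $\{x,y\}$. By Lemma 3, every such pair is the lead of a member of $B$ with endpoints in $Wi$. There are exactly as many such members as pairs, so the correspondence is a bijection. Exactly $m=|W\setminus P|$ of the pairs contain $i$. Hence $m$ tests are active.

Now let the coefficients of the arrows into $W$ be arbitrary. List $W\setminus P$ as $x_1,\ldots,x_m$. The tests $\rho_{ix_s\cdot Px_1\cdots x_{s-1}}$ belong to $R(D)$. Their leads are the pairs $\{i,v\}$ with $v\in\ell(W)\setminus\ell(P)$. By Lemma 3, the $m$ nodes $\ell(c|Z^*)$ must be exactly these $m$ nodes $v$.

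Given $T\subseteq W$, choose a ranking that begins with $T$, and count how many of these nodes lie in $T$. By (6),

$$\sum_{\text{active}}\big(r_T(Z^*c)-r_T(Z^*)\big)=r_T(W)-r_T(P).$$

Each term depends only on $T\cap W$ and on the coefficients of arrows into $W$. So the identity holds for all $T$ and all $b$, and Lemmas 1 and 2 give (7). ∎

For the upper bounds, let $\Sigma$ be arbitrary. Let $\zeta_v$ be the residual of $X_v$ on its parents, scaled to unit variance. Let $I+E$ be the correlation matrix of the $\zeta_v$. We identify each linear combination of the variables with its vector of coordinates in the basis $\zeta$. The true covariance of $x$ and $y$ is then $x^{\mathsf T}(I+E)y$. The dot product $x\cdot y$ is their covariance under a distribution $\Sigma^\circ$ in the model, namely the one that makes the $\zeta_v$ independent.

**Lemma 5** *If the Frobenius norm $\eta$ of $E$ is at most $1/4$, then $|\rho|\le4\eta/3$ for every $\rho\in R(D)$.*

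**Proof:** We have $(1-\eta)|x|^2\le\mathrm{var}(x)\le(1+\eta)|x|^2$. Minimizing over regression coefficients gives the same comparison for residual variances given $X_Z$. Under $\Sigma^\circ$, the partial covariance matrix of a pair separated by $Z$ is diagonal; rescale the pair to make it the identity. Under $\Sigma$, that matrix is then within $\eta$ of the identity in operator norm. Hence $|\rho|\le\eta/(1-\eta)$. ∎

**Proof of Theorem 1:**

*(a) ⇒ (b).* Apply Lemma 4 with $W=V_i$. Since $B$ is ordered, a test with both endpoints in $V_i$ does not involve $i$ and is not active. So all the $|V_i\setminus pa_i|$ tests $\rho_{ij\cdot Z_{ij}}$ are active. Since $j\notin fa_i$, this means that $pa_i\subseteq Z_{ij}=Z^*$, and (7) becomes (2).

*(b) ⇒ (c).* Under a distribution in the model, covariance is a diagonal inner product in the coordinates $\epsilon$. By Lemma 1, the orthogonal projector $\Pi_S$ onto $L_S$ is the sum of the projectors onto the spaces $L_\gamma$. We may therefore replace each $[S]$ in (2) by $\Pi_S$.

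Let $u_j$ be the standardized residual of $X_j$ on $X_{Z_{ij}}$. The projector onto $u_j$ is $\Pi_{Z_{ij}j}-\Pi_{Z_{ij}}$. By (2), these projectors add up to $\Pi_{V_i}-\Pi_{pa_i}$, which fixes each $u_k$. Hence $\sum_j\mathrm{cov}(u_j,u_k)^2=1$. The term $j=k$ already equals 1, so all other terms vanish.

*(c) ⇒ (d).* We may assume $\|B\|\le1/10$, since otherwise (d) is trivial. Let $\eta_i$ be the Frobenius norm of the leading $i\times i$ block of $E$, and put $s_i^2=\sum_j\rho_{ij\cdot Z_{ij}}^2$. We claim that

$$\eta_{i-1}\le1/4\quad\Longrightarrow\quad\eta_i^2\le\eta_{i-1}^2+6s_i^2.\tag{8}$$

Since $\eta_1=0$ and $6/100<1/16$, induction then gives $\eta_n\le\sqrt6\,\|B\|<1/4$, and Lemma 5 gives (d).

To prove (8), work in the span of $\zeta_1,\ldots,\zeta_{i-1}$, which is also the span of $X_{V_i}$. Let $E'$ be the corresponding block of $E$, and write $\eta=\eta_{i-1}$. Put $y=(E_{i1},\ldots,E_{i,i-1})$. Then $\mathrm{cov}(\zeta_i,x)=y\cdot x$ and $\eta_i^2=\eta^2+2|y|^2$.

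Let $u_j$ be the standardized residual of $X_j$ on $X_{Z_{ij}}$ under $\Sigma^\circ$. By (c), the $u_j$ are an orthonormal basis, for the dot product, of the orthogonal complement of $X_{pa_i}$. The vector $y$ lies in this complement, because $\zeta_i$ is uncorrelated with $X_{pa_i}$. Thus $|y|^2=\sum_j(y\cdot u_j)^2$.

Let $z_j$ be the fitted value in the regression of $u_j$ on $X_{Z_{ij}}$ under $\Sigma$. Since $z_j\cdot u_j=0$,

$$(1-\eta)|z_j|^2\le\mathrm{var}(z_j)=\mathrm{cov}(z_j,u_j)=z_j\cdot E'u_j.$$

So $|z_j|\le|E'u_j|/(1-\eta)$.

The variable $u_j-z_j$ is a multiple of the true residual of $X_j$ on $X_{Z_{ij}}$, and its variance is at most $1+\eta$. Since $pa_i\subseteq Z_{ij}$, the true residual of $\zeta_i$ on $X_{Z_{ij}}$ is a multiple of that of $X_i$, and its variance is at most 1. Therefore $|y\cdot(u_j-z_j)|\le\sqrt{1+\eta}\,|\rho_{ij\cdot Z_{ij}}|$, and

$$|y\cdot u_j|\le\sqrt{1+\eta}\,|\rho_{ij\cdot Z_{ij}}|+\frac{|y|\,|E'u_j|}{1-\eta}.$$

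Take Euclidean norms over $j$. Orthonormality gives $\sum_j|E'u_j|^2\le\eta^2$, so

$$|y|\le\tfrac{\sqrt5}{2}s_i+\tfrac13|y|.$$

Hence $2|y|^2\le\frac{45}{8}s_i^2$, which proves (8).

*(d) ⇒ (a)* is immediate.

*(c) ⇔ (e).* Consider a sample of size $N$ from a distribution in the model. Let $x,y$ be the two standardized population residuals of a test. Its sample partial correlation equals the sample mean of $xy$, up to $o_P(N^{-1/2})$. After scaling by $\sqrt N$, the statistics are thus jointly asymptotically normal, and two of them have limiting covariance

$$\mathrm{cov}(x,x')\,\mathrm{cov}(y,y')+\mathrm{cov}(x,y')\,\mathrm{cov}(y,x').\tag{9}$$

Suppose that every $Z_{ij}$ contains $pa_i$. The residual of $X_i$ is then $\epsilon_i$, which is uncorrelated with $X_{V_i}$. So (9) is zero for tests with different $i$, and it equals $\mathrm{cov}(u_j,u_k)$ for two tests with the same $i$. In this case (c) and (e) are equivalent.

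Suppose instead that $p\in pa_i\setminus Z_{ij}$, so that (c) fails. Then $p$ is not adjacent to $j$, for otherwise the path from $j$ through $p$ to $i$ would be unblocked. So $B$ has a test for the pair $p,j$, and its separator does not contain $i$. Take $b_{ip}=1$, all other coefficients zero, and unit error variances. The two tests have standardized residuals $(X_i/\sqrt2,X_j)$ and $(X_p,X_j)$. Then (9) equals $1/\sqrt2$, so (e) fails too. ∎

## 5 PROOF OF THEOREM 2

**Lower bound in (i).** Let $j<i$ with $fa_j\not\subseteq fa_i$. Give every arrow the coefficient 1, and use a ranking that ends with $j$ and then $i$. By (4), $\ell(S)$ contains $i$ exactly when $fa_i\subseteq S$. It contains both $i$ and $j$ exactly when $e_i,e_j\in L_S$, that is, when $fa_i\cup fa_j\subseteq S$.

Choose $c\in fa_j\setminus fa_i$ and put $Z=(pa_i\cup fa_j)\setminus\{c\}$. Then $\rho_{ic\cdot Z}\in R(D)$, with $\ell(i|Z)=i$ and $\ell(c|Z)=\ell(c|Zi)=j$. By Lemma 3, a battery that is not blind has a test with lead $\{i,j\}$. The two endpoints and the separator of that test together contain $fa_i\cup fa_j$. So the test has at least $|fa_i\cup fa_j|-1$ regressors.

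**Upper bound in (i).** For each $j<i$, list $fa_j\setminus pa_i$ as $c_1,\ldots,c_k$. Add to the battery the tests

$$\rho_s=\rho_{ic_s\cdot pa_i\,c_1\cdots c_{s-1}},\qquad s=1,\ldots,k,$$

keeping any repetitions. Each has at most $f(D)$ regressors.

Since $\zeta_j$ lies in the span of $X_{fa_j}$, the number $E_{ij}^2$ is at most the squared multiple correlation of $\zeta_i$ with $X_{pa_i\cup fa_j}$. Thus

$$E_{ij}^2\le1-\prod_s(1-\rho_s^2)\le\sum_s\rho_s^2.$$

The Frobenius norm of $E$ is therefore at most $\sqrt2\,\|B\|$. If $\|B\|\le1/10$, Lemma 5 gives (d). Otherwise (d) is trivial.

**Lower bound in (ii).** In view of (i), only $g(D)$ needs proof. Suppose that $M_i$ has a node. Apply Lemma 4 with $P=pa_i$ and $W=An(P)$, so that the nodes of $M_i$ are $W\setminus P$.

If $P\subseteq S\subseteq W$, then $An(S)=W$. Within a piece of $S$, a path can pass through a node of $S$ only by going from one of its parents to another. It follows that the nonempty sets $Q_\gamma$ of the pieces of $S$ are exactly the components of $M_i-S$.

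For an active test, let $C$ be the component of $M_i-Z^*$ that contains $c$. Call $C$ the *cell* of the test. Replace each piece $\gamma$ in (7) by $Q_\gamma$, and discard empty sets. The result is an equality of multisets:

$$\{\text{cells}\}=\{\text{components of }M_i\}\ \uplus\biguplus_{\text{active}}\{\text{components of }C-c\}.\tag{10}$$

Let $k$ be the largest value of $|Z^*\setminus P|$. The set $\partial C$ of outside neighbors of a cell in $M_i$ lies in $Z^*\setminus P$, so $|\partial C|\le k$.

We claim that, for every cell $C$, the subgraph induced by $C\cup\partial C$ has a tree decomposition of width at most $k$ in which some bag contains $\partial C$. We use induction on $|C|$. Start with the bag $\partial C\cup\{c\}$. By (10), each component $C'$ of $C-c$ is a smaller cell, and $\partial C'\subseteq\partial C\cup\{c\}$. Attach the decomposition for $C'$ through its bag containing $\partial C'$. This proves the claim.

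By (10), every component of $M_i$ is a cell. Hence $\mathrm{tw}(M_i)\le k$, and some active test has

$$|Z|+1\ \ge\ |Z^*|+1\ \ge\ |fa_i|+\mathrm{tw}(M_i).$$

**Upper bound in (ii).** The selection of RP is ordered. A test from Step 3.1 has at most $|fa_i|+\mathrm{tw}(M_i)$ regressors. A test from Step 3.2 has $|fa_i\cup fa_j|-1\le f(D)$ regressors. We verify condition (c) of Theorem 1.

Fix $i$ and a distribution in the model. The density of $X_{An(pa_i)}$ is a product of factors, one for each set $fa_v$ with $v\in An(pa_i)$. So, given $X_{pa_i}$, the variables of $M_i$ form a Markov field on $M_i$, and hence on its triangulation.

With the listing of Step 2, the earlier neighbors of $j$ separate $j$ from all other earlier nodes; this is a standard property of triangulated graphs [Lauritzen, 1996]. Therefore the residual of $X_j$ on $X_{Z_{ij}}$ equals its residual on $X_{pa_i}$ and all earlier variables of the list. These are Gram–Schmidt residuals, so they are mutually uncorrelated. They are also combinations of the errors of ancestors of $i$.

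In Step 3.2, the set $Z_{ij}$ contains $pa_j$ and no descendant of $j$, so the residual is $\epsilon_j$. Since $j$ is not an ancestor of $i$, these residuals are uncorrelated with one another and with those of Step 3.1. Thus (c) holds, and (d) follows. ∎

**Proof of Corollary 1:** The first statement follows from $f(D)\le2d+1$. For the others, start from a connected undirected graph $H$ with $m\ge3$ edges. Make each vertex of $H$ a parentless node, and give the two ends of each edge a new common child.

For the second statement, let $H$ be a 3-regular expander on $h$ vertices. Its treewidth is $\Omega(h)$ [Grohe and Marx, 2009]. Make the $m$ new nodes the leaves of a binary tree directed toward its root, and give the root one child $i$. The DAG has $4h$ nodes, each with at most two parents, and $M_i$ contains $H$. So $g(D)=\Omega(n)$.

For the third statement, let $H$ be arbitrary, and instead make $i$ a common child of all $m$ new nodes. Then $M_i=H$, $f(D)=m+2$ and $g(D)=m+1+\mathrm{tw}(H)\ge f(D)$. Computing treewidth is NP-hard [Arnborg et al., 1987]. ∎

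## 6 REMARKS ON THE SCOPE OF THE THEOREMS

Blindness of a basis comes from nearly collinear variables. On a compact set of positive definite matrices, continuity ensures that any basis detects every violation of a given size. The economical bases of Pearl and Meshkat therefore remain useful when the data are known to be well conditioned. Theorem 2 gives the cost of doing without that knowledge.

Theorem 1 classifies ordered selections only. We have not classified the others, but Theorem 2 shows that they cannot lower the number of regressors.

One might expect balance to mean that the sum in (2) telescopes along some listing of the predecessors. It can also close up in a cycle. Take parentless nodes $q_1,q_2,q_3$, a common child $m_s$ of $q_s$ and $q_{s+1}$ for each $s$ modulo 3, and an isolated last node $i$. Put

$$Z_{i\,m_s}=\{q_{s-1},m_{s-1}\},\qquad Z_{i\,q_s}=\{q_{s-1},m_{s-1},m_s\}.$$

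These two tests contribute $(q_s)+(m_{s-1})+(q_{s+1}\to m_s)-(q_s\to m_{s-1})$ to (2). The contributions add up to $[V_i]$, although the three nodes $m_s$ are conditioned on one another in a circle.

Pearl and Meshkat closed by asking for economical tests of nondecomposable Markov fields. Lemma 3 shows that robust tests of this form need not exist in small numbers. For an undirected graph $G$, define $R(G)$ by ordinary separation, and define batteries and blindness as before. A *minimal separator* is a set that is inclusion-minimal among the separators of some pair.

**Proposition 1** *A battery for $G$ that is not blind contains, for every minimal separator $S$, a test whose conditioning set includes $S$. These tests can be chosen distinct for distinct $S$.*

**Proof:** The graph $G-S$ has two components $A$ and $C$, each with neighborhood exactly $S$. Let $D$ consist of spanning trees of $A$ and $C$, directed away from roots $x$ and $y$, with all other nodes isolated. Since $D$ has no colliders and its skeleton is a subgraph of $G$, we have $R(G)\subseteq R(D)$.

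Give all arrows the coefficient 1, and rank $x$ and $y$ first. Then $x\in\ell(U)$ exactly when $U$ meets $A$, and $y\in\ell(U)$ exactly when $U$ meets $C$. The test $\rho_{xy\cdot S}\in R(G)$ has lead $\{x,y\}$. By Lemma 3(ii), the battery must contain a test $\rho_{ac\cdot Z}$ with the same lead.

This test has $a\in A$, $c\in C$, and $Z$ disjoint from $A\cup C$. Since $Z$ separates $a$ from $c$ in $G$, it contains $S$. The components of $a$ and $c$ in $G-Z$ are then $A$ and $C$, so the test determines $S$. ∎

For example, join two nodes by $k$ internally disjoint paths of length three. This graph has $2k+2$ nodes, treewidth at most two, and at least $2^k$ minimal separators. For large $k$, every choice of one test per missing edge is blind, and a robust battery needs exponentially many tests.
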